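# Hidden-Depth Subdivision: One-Evaluation Sampling and Its Price in Training Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Autoregressive, subdivision and diffusion models share a training recipe: corrupt an example by a fixed random process, and predict individual targets from the result. Their samplers call the trained network many times in sequence, and fully parallel sampling was left open for Subdivision Measure Matching. We determine, up to constant factors, how many evaluations are needed when the corruption may be chosen freely but may not depend on the data distribution. Let $\mathcal E$ be the excess cross-entropy per binary output. For worst-case distributions on $n$ bits and any fixed total variation error of at most $1/5$, the optimal number of evaluations is $\Theta(1+n^2\mathcal E)$ when $\mathcal E\le c/n$, and no number suffices when $\mathcal E\ge160/n$. The upper bound comes from a random subdivision whose depth is hidden from the network. All its evaluations run in parallel, and a single evaluation with $O(n)$ outputs is enough when $\mathcal E\le c/n^2$. The lower bounds hold for every such corruption and every adaptive sampler. Models conditioned on a cell of a partition, of any shape, need $\Omega(n/\log(2/\mathcal E))$ evaluations. These results count evaluations and do not bound network size. Our ideal predictor is computable in polynomial time for dyadic histograms and linear codes, but we do not expect this in general.

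## 1 Introduction

Subdivision Measure Matching (SMM) generates a point by choosing a cell of a recursive partition, one group of digits at a time (Anonymous, 2027). With a prediction head of fixed size, a cell described by $n$ bits costs on the order of $n$ sequential evaluations. Its authors show that the digits of a fine level can be drawn independently when the target has a smooth positive density. That guarantee covers neither the coarse levels nor the fractal targets that motivate the method. They pose fully parallel sampling as an open problem and suggest partitions that are not aligned with the axes.

A one-step generator always exists, since one can invert a distribution function. Its training targets, however, depend on the unknown distribution. The appeal of SMM, shared by masked and Gaussian diffusion, is that each input and target is computed from one example by a fixed rule. We therefore ask how few evaluations can be achieved by **any** model trained in this way.

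The answer depends on how well the model is trained. Write $\mathcal E$ for the cross-entropy per binary output, minus its optimal value. For worst-case targets on $n$ bits and a fixed total variation error of at most $1/5$, we prove the following.

| Excess loss per output | Optimal number of evaluations |
|---|---|
| $\mathcal E\le c/n^2$ | $1$ |
| $c/n^2\le\mathcal E\le c/n$ | $\Theta(n^2\mathcal E)$, attained in one parallel round |
| $\mathcal E\ge160/n$ | No finite number |

Autoregression works with $\mathcal E$ of order $1/n$ and uses $n$ evaluations, so it sits at one end of this trade-off. At that accuracy its evaluations can be made simultaneous, but their number cannot be reduced by more than a constant factor.

Our construction, **hidden-depth subdivision**, cuts the domain by random parities of the digits. The network sees a root-to-leaf path, but it is not told how far the example follows that path. On a random path, one cell then acquires about a $1/n$ share of the posterior, and this cell is approximately a sample from the target. Its digits can be read from marginal predictions alone.

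We make four contributions.

1. We give a **one-evaluation sampler for every distribution**, under the loss requirement above, and a one-round sampler for larger losses (Theorem 1).
2. We prove **matching lower bounds for all target-independent forward processes** and all adaptive samplers (Theorem 3).
3. We show that **changing the shape of the cells is not enough**. A model conditioned on a cell needs nearly $n$ evaluations even at inverse-polynomial loss (Theorem 4).
4. We identify the **spread of the cell masses** as the governing quantity. For regular fractals of known dimension, one evaluation suffices at a loss that does not depend on depth (Corollary 1.2).

## 2 Related Work

### 2.1 Parallel and Few-Step Generation

For general targets, diffusion samplers use a nearly linear number of score evaluations (Benton et al., 2024). Conditional marginals allow sampling in $\widetilde O(n^{2/3})$ rounds of many evaluations (Anari et al., 2024), later improved to $\widetilde O(\sqrt n)$ rounds (Anari et al., 2025). Fewer evaluations suffice when the dependence between coordinates is small (Lavenant & Zanella, 2025; Chen & Wang, 2026). The factorization error is also known to depend on the tokenizer (arXiv:2612.33198). We reach one round for all targets by changing the forward process.

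Consistency models and mean flows generate in one step, but their regression targets involve a teacher or the model being trained (Song et al., 2023; Geng et al., 2025). Our targets involve neither. Sun et al. (2025) study Gaussian denoisers that are not given the noise level. In our construction, withholding the depth is what permits a single evaluation.

### 2.2 Lower Bounds for Sampling

Anari et al. (2024) prove that $\widetilde\Omega(n^{1/3})$ rounds of polynomially many coordinate-conditioning queries are necessary. Wen et al. (2026) bound the depth of adaptive unmasking rules. The closest result is that of Xun & Price (2026), who prove an $\widetilde\Omega(\sqrt n)$ query bound for Gaussian diffusion.

We borrow their comparison between a random codebook and a reference predictor, an argument in the tradition of statistical queries (Kearns, 1998). Theorem 4 extends their informal spherical-noise calculation to arbitrary cells. Theorem 3 instead superposes codebooks of all sizes, which is what makes it hold for every forward process.

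For Gaussian diffusion, Theorem 3 gives a linear bound at constant total denoising error. It does not subsume the theorem of Xun and Price, which allows any inverse-polynomial error and controls the error at each noise level separately.

### 2.3 Sampling by Hashing and Sketching

Random hashing is a classical way to sample with a powerful oracle (Jerrum et al., 1986; Bellare et al., 2000; Ermon et al., 2013). Our readout uses three ideas from streaming algorithms:

- dividing each mass by a uniform variable and keeping the largest, known as precision sampling (Andoni et al., 2011; Jowhari et al., 2011);
- cancelling small terms with random signs (Charikar et al., 2002);
- identifying a large term through an error-correcting code (Gilbert et al., 2010).

Such sketches have exponentially large entries, so they are unsuitable as regression targets. Our addition is a forward process that turns the sketch into the posterior mean of binary targets, with the best possible sensitivity to training loss.

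## 3 Method

Section 3.1 defines the class of models. Section 3.2 constructs the forward process, and Section 3.3 describes its ideal predictor and its sampler.

### 3.1 Subdivision Codes and Denoising Schemes

A depth-$T$ binary subdivision of $[0,1]^D$ names each cell by a word $x\in\{0,1\}^n$, where $n=DT$. We identify the target $P$ with the law of this word and write $p(x)$ for the cell mass. A total variation error $\varepsilon$ for the word gives Euclidean $W_1$ error at most $\sqrt D(2^{-T-1}+\varepsilon)$ for the cell midpoint. Divergences are in nats.

**Spread of the masses.** Fix integers $0\le A<B$ and set
$$
W=B-A,\qquad \eta(P)=P\{x:\ p(x)\notin[2^{-B},2^{-A}]\}.
$$
Let $\mathcal P(A,B)$ be the class of targets with $\eta(P)=0$. When $A=0$, every target satisfies $\eta(P)\le2^{n-B}$. Unrestricted targets therefore correspond to $W\approx n$.

**Forward process.** A forward process is a random map from $x$ to an observation $Y$, in any standard Borel space, and to targets $U_1,\dots,U_M\in\{-1,1\}$. Its ideal predictor is $\pi_j(y)=\Pr(U_j=1\mid Y=y)$, computed with $x\sim P$. The **excess loss** of a predictor $\widehat\pi$ is
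$$
\mathcal E_P(\widehat\pi)=\frac1M\sum_{j=1}^M\mathbb E\,\mathrm{KL}\big(\pi_j(Y)\,\|\,\widehat\pi_j(Y)\big),\tag{1}
$$
where KL compares Bernoulli laws. This is the population cross-entropy per output, minus its minimum.

**Sampler.** A sampler is a randomized algorithm that evaluates $\widehat\pi$ at $N$ inputs, possibly chosen adaptively, and returns a word. We denote its output law by $\widehat P$. A **scheme** is a forward process together with a sampler. It may depend on the class of targets and on the required accuracies, but it learns about $P$ only through $\widehat\pi$.

In autoregression, $Y$ is a prefix of uniformly random length and the target is the next bit. The chain rule then gives $\mathrm{KL}(P\|\widehat P)=n\,\mathcal E_P(\widehat\pi)$. In masked or Gaussian diffusion, $Y$ is a corrupted word together with its noise level, and the targets are the clean bits.

### 3.2 Hidden-Depth Subdivision

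**Coded digits.** We use the following standard result (Spielman, 1996). There is an absolute constant $c_0\in(0,1)$ such that, for each $n$, some binary linear code of dimension $n$ and length $n'\le n/c_0$ can be encoded, and decoded from $c_0n'$ errors, in polynomial time. Write the code bits of $x$ as signs $\chi_1(x),\dots,\chi_{n'}(x)$. Set $\chi_j\equiv1$ for $j=0$ and for $n'<j\le2n'$.

**Parameters.** Fix an accuracy $\varepsilon\in(0,1)$ and a number of evaluations $1\le N\le W$. Let $\delta$ be the largest power of two not exceeding $c_1\varepsilon$, where $c_1\le c_0/16$ is a small absolute constant. Put
$$
t=2\delta^{-3},\qquad m=t/\delta,\qquad\gamma=\delta^4,\qquad L=\Big\lceil\frac{W+\log_2(m/\delta)}N\Big\rceil.\tag{2}
$$

**Parity subdivision.** A hash is an affine map $h(x)=Hx+o$ over $\mathbb F_2$. We read its first output bit as a sign $s(x)$, and its remaining bits as the binary digits of a number $z(x)\in[0,1)$. The corresponding rows of $H$ are the cuts of a subdivision, and the offset $o$ selects a path. The word $x$ follows this path to depth exactly $\ell$ when $z(x)\in[2^{-\ell-1},2^{-\ell})$.

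Split the depths $A,\dots,A+NL-1$ into $N$ consecutive windows of $L$ depths each. For $z$ at depth $\ell$, let $\bar z$ be the right endpoint of the half-open dyadic interval of length $\delta2^{-\ell-1}$ that contains $z$. Thus $z<\bar z\le(1+\delta)z$. Define
$$
\kappa_r(z)=\frac1{\bar z}\,\mathbf 1\{\text{the depth of }z\text{ is in window }r\},\qquad\Lambda=\int_0^1\kappa_r(z)\,dz\in[L/2,L].\tag{3}
$$
Each depth in the window contributes equally to $\Lambda$, so $\Lambda$ does not depend on $r$. Only the first $A+NL+\log_2(1/\delta)$ digits of $z$ affect $\kappa_r$, and the hash needs no more than these.

**Forward process.** Given $x$, proceed as follows.

1. Independently and uniformly, draw a window $r$, an active index $I\in\{1,\dots,m\}$, a sign $S$, and hashes $h_1,\dots,h_m$.
2. With probability $\gamma$, redraw the offset of $h_I$ so that $s_I(x)=S$ and $z_I(x)$ is an independent draw from the density $\kappa_r/\Lambda$.
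3. Reveal $Y=(r,h_1,\dots,h_m)$. For $1\le j\le2n'$, set $U_{Ij}=S\chi_j(x)$. For $i\ne I$, let the $U_{ij}$ be independent fair signs.

There are $M=2mn'$ targets. The network is not told the active index, whether step 2 took place, or the depth within the window.

### 3.3 Training and Sampling

The network is trained by binary cross-entropy on the $U_{ij}$. For an observation in window $r$, define
$$
g_i(x)=p(x)\kappa_r(z_i(x)),\qquad F_{ij}=\sum_xg_i(x)s_i(x)\chi_j(x).
$$
Given $x$ and $r$, the hashes have density $1-\gamma+\frac\gamma{m\Lambda}\sum_i\kappa_r(z_i(x))$ with respect to the uniform law. The target $U_{ij}$ is a fair sign unless $I=i$ and step 2 took place. By Bayes' rule, the density $Z$ of the hashes and the ideal means $b_{ij}=2\pi_{ij}-1$ are
$$
Z=1-\gamma+\frac\gamma{m\Lambda}\sum_{i,x}g_i(x),\qquad b_{ij}=\frac\gamma{m\Lambda}\cdot\frac{F_{ij}}Z.\tag{4}
$$

**Sampling.** For each of the $N$ windows, draw $m$ fresh uniform hashes and evaluate the network. These evaluations do not depend on one another. Call a pair $(r,i)$ a block, and let $\widehat b_1,\dots,\widehat b_{2n'}$ be its predicted means. Let $\widehat b_0$ be the average of the last $n'$ of them. Select the block with the largest $|\widehat b_0|$, and decode the word
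$$
\big(\operatorname{sign}(\widehat b_0\widehat b_j)\big)_{1\le j\le n'}\tag{5}
$$
with the error-correcting code. Ties and decoding failures are resolved arbitrarily.

**Independent token draws.** The sampler may instead draw $k$ independent signs from each output and use their average as $\widehat b_j$. We write $k=\infty$ for direct use of the means.

## 4 Sampling Cost and Training Loss

### 4.1 Sampling in One Round

**Theorem 1 (parallel sampling).** Let $0<\varepsilon<1$ and $1\le N\le W$. Hidden-depth subdivision has $M=O(n\varepsilon^{-4})$ outputs and makes $N$ simultaneous evaluations. For every target $P$ and every predictor $\widehat\pi$,
$$
\mathrm{TV}(P,\widehat P)\le\eta(P)+\varepsilon+C\varepsilon^{-17}\,\frac{W^2}N\Big(\mathcal E_P(\widehat\pi)+\frac1k\Big),\tag{6}
$$
where $C$ is an absolute constant.

The proof is in Appendix A. It needs no density, smoothness or weak dependence. For $N=1$, the result can be stated as ordinary parallel token sampling.

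**Corollary 1.1 (a tokenizer for independent decoding).** For each $n$ and $\varepsilon$, there is a randomized tokenizer that maps $x$ to $O_\varepsilon(n^3)$ binary tokens in two groups, and a decoder that always inverts it. Neither depends on $P$. Draw the first group as independent fair bits. Then draw the tokens of the second group independently from their exact marginals given the first group. For every $P$, the decoded word is within total variation distance $\varepsilon$ of $P$.

The tokens of a true encoding are strongly dependent, but the decoder is insensitive to the dependence that independent sampling loses. Small total correlation, the criterion used by Anonymous (2027), is therefore not necessary for accurate parallel sampling.

**Corollary 1.2 (regular fractals).** Suppose that, at every depth $T$, the target occupies at most $C_02^{dT}$ cells, each of mass at most $C_02^{-dT}$, where $d$ and $C_0$ are known. Then one evaluation gives total variation error at most $\varepsilon$ whenever $\mathcal E_P(\widehat\pi)\le c(\varepsilon,C_0)$. This threshold does not depend on $T$.

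For some targets, the ideal predictor is also cheap to compute.

**Proposition 2 (efficient predictors).** Suppose $P$ is given as a mixture of $J$ uniform laws on affine subspaces of $\mathbb F_2^n$. Then (4) can be computed in time polynomial in $n$, $B$, $J$ and $1/\varepsilon$.

This class contains histograms on $J$ dyadic boxes and uniform laws on linear codes. It also contains the Sierpinski tetrahedron inscribed in the cube, whose three digits have even parity at each level.

### 4.2 Limits for Every Forward Process

**Theorem 3 (lower bounds).** Let $B\le n$, $W\ge12$ and $\mathcal E>0$. Consider any scheme, with any number of outputs and $N$ adaptive evaluations.

(a) If $N\le W^2\mathcal E/4096$, there are $P\in\mathcal P(A,B)$ and $\widehat\pi$ with $\mathcal E_P(\widehat\pi)\le\mathcal E$ and $\mathrm{TV}(P,\widehat P)>1/3$.

(b) If $\mathcal E\ge160/W$, then for any $N$ there are $P\in\mathcal P(A,B)$ and $\widehat\pi$ with $\mathcal E_P(\widehat\pi)\le\mathcal E$ and $\mathrm{TV}(P,\widehat P)>1/5$.

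The proof is in Appendix B. For a class of targets, let $N^*$ be the least positive $N$ for which some scheme has error at most $\varepsilon$ on every target in the class, with every predictor of excess loss at most $\mathcal E$.

**Corollary 3.1 (optimal trade-off).** Fix $0<\varepsilon\le1/5$. Consider either $\mathcal P(A,B)$ with $B\le n$, or all distributions on $n$ bits with $W=n$. There is $c_\varepsilon>0$ such that, for $W\ge12$,
$$
N^*=\begin{cases}1,&\mathcal E\le c_\varepsilon/W^2,\\ \Theta_\varepsilon(1+W^2\mathcal E),&\mathcal E\le c_\varepsilon/W,\\ \infty,&\mathcal E\ge160/W.\end{cases}\tag{7}
$$
The upper bounds use a single round.

**Corollary 3.2 (Gaussian diffusion).** Let $n\ge12$ and $\rho>0$. Let $Y=(\sigma,X+\sigma\xi)$, where $\xi$ is standard Gaussian and $\sigma$ has any fixed law. Suppose a sampler has total variation error at most $1/3$ for every law of $X$ on $\{0,1\}^n$ and every denoiser satisfying
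$$
\mathbb E\,\|\widehat x(Y)-\mathbb E[X\mid Y]\|_2^2\le\rho.
$$
Then it needs more than $n\rho/2048$ evaluations.

### 4.3 Limits for Partitions

Call a forward process **cell-conditioned** if the likelihood of each observation $y$, as a function of $x$, is constant on some set $S_y$ and zero elsewhere. The posterior is then $P$ restricted to $S_y$. This includes SMM, masking and every fixed deterministic tokenizer. It also includes random partitions of any shape, when the network is told the cell.

**Theorem 4 (cost of conditioning on cells).** Let $B\le n$, $W\ge12$ and $0<\mathcal E\le1$. Suppose a cell-conditioned scheme makes
$$
N\le\frac W{32\,(5+\log_2(1/\mathcal E))}\tag{8}
$$
adaptive evaluations. Then there are $P\in\mathcal P(A,B)$ and $\widehat\pi$ with $\mathcal E_P(\widehat\pi)\le\mathcal E$ and $\mathrm{TV}(P,\widehat P)\ge3/8$.

Suppose instead that the predictor is exact, with a fixed default on cells of zero mass, and that the sampler uses it only to draw at most $J$ tokens. Then error below $1/3$ on all of $\mathcal P(A,B)$ requires $N=\Omega(W/\log(2MJ))$.

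The proof is in Appendix C. For unrestricted targets and loss $c_\varepsilon/n^2$, conditioning on cells thus costs $\Omega_\varepsilon(n/\log n)$ evaluations, while hidden-depth subdivision costs one.

## 5 Conclusion

Measured in model evaluations, fully parallel sampling is possible for every distribution, with a fixed forward process and ordinary cross-entropy training. The price is a stricter requirement on the loss. We have determined this price up to constants for all target-independent forward processes, and it is governed by the spread of the cell masses. No choice of cell shape gives a comparable saving as long as the model is told the cell.

## A Parallel-sampling bound

### A.1 Tail estimates

Let $\mathbb Q$ be the law of the sampler's randomness. Under $\mathbb Q$, the $Nm$ hashes are independent and uniform. For the analysis, append infinitely many random rows to each hash. This leaves every $\kappa_r$ unchanged and makes $(s(x),z(x))$ uniform on $\{-1,1\}\times[0,1)$.

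For distinct $x,x',x''$, the vectors $(x,1),(x',1),(x'',1)$ are linearly independent over $\mathbb F_2$. The values of one hash are therefore three-wise independent.

Within a block we omit the index $i$. For a fixed word $x$, write
$$
R_j=F_j-g(x)s(x)\chi_j(x).
$$

**Lemma A.1 (tails of the signed sums).** For every block, word $x$, index $j$ and $a>0$,
$$
\mathbb Q\big(|R_j|>a\mid h(x)\big)\le3/a.\tag{A1}
$$
Let $F_0^{(r)}$ denote $F_0$ for a block in window $r$. If $a\ge\delta^{-3}$, then
$$
\sum_{r=1}^N\mathbb Q\big(|F_0^{(r)}|>a\big)\le\frac{1+7\delta}a.\tag{A2}
$$

*Proof.* The windows are disjoint and $\kappa_r(z)\le1/z$. Hence
$$
\sum_{r,x}\mathbb Q\big(g^{(r)}(x)>a\big)\le\frac1a,\qquad
\sum_{r,x}\mathbb E\big[g^{(r)}(x)^2;\ g^{(r)}(x)\le a\big]\le\int_0^a2u\cdot\frac1u\,du=2a.\tag{A3}
$$

Given $h(x)$, the terms of $R_j$ are symmetric and pairwise independent, and each has its unconditional law. The probability that some term exceeds $a$ in size is at most $1/a$. The sum of the terms of size at most $a$ has mean zero and variance at most $2a$. Chebyshev's inequality gives (A1).

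If $|F_0|>a$, at least one of the following holds:

- some $g(x)$ exceeds $(1-\delta)a$;
- some $x$ has $g(x)>\delta a$ and $|R_0|>\delta a$;
- the terms of size at most $\delta a$ have a sum of size greater than $a$.

Summing over $r$ and using (A1), (A3) and Chebyshev's inequality, the total probability is at most
$$
\frac1{(1-\delta)a}+\frac3{\delta^2a^2}+\frac{2\delta}a\le\frac{1+2\delta+3\delta+2\delta}a.\qquad\square
$$

### A.2 The selected cell

*Proof of Theorem 1.* Rescale the ideal and predicted means by setting
$$
G_j=\frac{m\Lambda}\gamma\,b_j=\frac{F_j}Z,\qquad\widehat G_j=\frac{m\Lambda}\gamma\,\widehat b_j.
$$
This common positive factor does not change the sampler.

**Winning events.** Fix $x$ with $2^{-B}\le p(x)\le2^{-A}$. Say that $x$ *wins in block* $(r,i)$ if $z(x)$ lies in window $r$, the number $v=p(x)/z(x)$ lies in $[t,m/\delta]$, and the following hold:

1. $|R_0|\le\delta v$;
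2. $|R_j|\le v/4$ for all but at most $c_0n'/2$ indices $1\le j\le n'$;
3. the evaluation for window $r$ has $Z\le1+\delta$;
4. every other block has $|F_0|\le(1-8\delta)v$.

We have $v/(1+\delta)\le g(x)\le v$, and every evaluation has $Z\ge1-\gamma\ge1-\delta$. A win therefore implies
$$
\begin{aligned}
s(x)G_0&\ge(1-3\delta)v&&\text{in the winning block},\\
|G_0|&\le(1-7\delta)v&&\text{in every other block},\\
s(x)\chi_j(x)G_j&\ge v/2&&\text{in the winning block, whenever }|R_j|\le v/4.
\end{aligned}\tag{A4}
$$

Let $\mathcal B$ be the event that some block satisfies
$$
\frac1{n'}\sum_{j=1}^{2n'}(\widehat G_j-G_j)^2>(\delta t)^2.
$$
Outside $\mathcal B$, every block has $|\widehat G_0-G_0|\le\delta t$. Each block also has at most $4\delta^2n'\le c_0n'/2$ indices whose error is $t/2$ or more.

Suppose $x$ wins and $\mathcal B$ does not occur. By (A4) and $v\ge t$, the sampler selects the winning block, and $\widehat G_0$ has sign $s(x)$. The word (5) differs from the codeword of $x$ in at most $c_0n'$ places, so the output is $x$.

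Applying this argument to the exact means shows that the winning events are disjoint across blocks and across words.

**Probability of winning.** Condition on $h(x)$ in the given block, with $z(x)$ in its window and $v\in[t,m/\delta]$.

By (A1), condition 1 fails with probability at most $3/(\delta t)=\frac32\delta^2$. By (A1) and Markov's inequality, condition 2 fails with probability at most $24/(c_0t)\le\delta^2$.

By pairwise independence and $\Lambda\ge1/2$, the nonnegative variable $Z-(1-\gamma)$ has conditional mean at most
$$
\frac\gamma{m\Lambda}(m\Lambda+v)\le\gamma(1+2/\delta)\le3\delta^3.
$$
So condition 3 fails with probability at most $3\delta^2$.

The other blocks are independent of $h(x)$ and of each other. Put $\beta=(1+7\delta)/(1-8\delta)$. Since $(1-8\delta)v\ge\delta^{-3}$, we may apply (A2). Together with $\prod_r(1-a_r)\ge1-\sum_ra_r$, it shows that condition 4 holds with probability at least $(1-\beta/v)^m$.

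For $v\in[t,m/\delta]$, the number $p(x)/v$ lies in $[2^{-A-NL},2^{-A})$, and hence in exactly one window. The change of variables $z=p(x)/v$ has Jacobian $p(x)/v^2$. Summing over the blocks gives
$$
\begin{aligned}
\mathbb Q(x\text{ wins})&\ge m\,p(x)\int_t^{m/\delta}\big[(1-\beta/v)^m-6\delta^2\big]\frac{dv}{v^2}\\
&\ge p(x)\left\{\frac m{(m+1)\beta}\Big[\big(1-\tfrac{\beta\delta}m\big)^{m+1}-\big(1-\tfrac\beta t\big)^{m+1}\Big]-6\delta\right\}\\
&\ge p(x)\left\{\frac m{(m+1)\beta}\Big[1-2\beta\delta-\exp(-1/\delta)\Big]-6\delta\right\}.
\end{aligned}
$$
The last factor is $1-O(\delta)$. It is at least $1-\varepsilon$ when $c_1$ is small enough.

We have $\mathrm{TV}(P,\widehat P)=\sum_x(p(x)-\widehat P(x))_+$, and the winning events are disjoint. Therefore
$$
\mathrm{TV}(P,\widehat P)\le\eta(P)+\varepsilon+\mathbb Q(\mathcal B).\tag{A5}
$$

**Prediction error.** By Pinsker's inequality, the squared error of a predicted mean is at most twice the corresponding KL divergence. The training law of the hashes has density $Z\ge1/2$ with respect to their law under $\mathbb Q$. Averaging $k$ independent signs adds variance at most $1/k$.

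It follows that the average of $\mathbb E_{\mathbb Q}(\widehat b_j-b_j)^2$, over all windows and outputs, is at most $4\mathcal E_P(\widehat\pi)+1/k$. Markov's inequality and a union bound over the $Nm$ blocks give
$$
\mathbb Q(\mathcal B)\le\frac{2Nm}{(\delta t)^2}\Big(\frac{m\Lambda}\gamma\Big)^2\Big(4\mathcal E_P(\widehat\pi)+\frac1k\Big)
=4\delta^{-16}N\Lambda^2\Big(4\mathcal E_P(\widehat\pi)+\frac1k\Big).
$$
Since $N\le W$, we have $\Lambda\le L=O(W\log(1/\delta)/N)$. Substituting into (A5) proves (6). $\square$

### A.3 Consequences

*Proof of Corollary 1.1.* Use accuracy $\varepsilon/3$, $N=1$, $A=0$, $B=n+\lceil\log_2(3/\varepsilon)\rceil$, and a sufficiently large even $k=O_\varepsilon(n^2)$.

The first group consists of the $O_\varepsilon(n^2)$ bits of the hashes. The second group has $k$ tokens for each $U_{ij}$. In the active block they all equal $U_{Ij}$. In every other block, the first half equal $U_{ij}$ and the second half equal $-U_{ij}$. Each token then has conditional mean $b_{ij}$ given the first group.

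The decoder averages each set of $k$ tokens and applies the rule of Section 3.3. On a true encoding, the inactive averages are zero and the active ones equal $S\chi_j(x)$, so it returns $x$. On independent draws it is the sampler of Theorem 1 with zero excess loss, and (6) gives the claim. $\square$

*Proof of Corollary 1.2.* Take $A=\max\{0,\lfloor dT-\log_2C_0\rfloor\}$ and $B=\lceil dT+\log_2(3C_0/\varepsilon)\rceil$. No cell has mass above $2^{-A}$. The cells of mass below $2^{-B}$ carry at most $\varepsilon/3$ in total. Since $W\le\log_2(3C_0^2/\varepsilon)+2$, the claim follows from (6) with accuracy $\varepsilon/3$, $N=1$ and $k=\infty$. $\square$

*Proof of Proposition 2.* The function $\kappa_r$ is a combination of $L/\delta$ indicators of dyadic intervals. Membership of $z_i(x)$ in such an interval is a system of affine equations in $x$. Since the code is linear, $s_i(x)\chi_j(x)$ is $-1$ raised to an affine function of $x$. Each sum in (4) thus reduces to counting the solutions of polynomially many affine systems, which Gaussian elimination does. $\square$

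## B Lower bounds for every forward process

### B.1 A target with atoms of all sizes

Fix a set $\mathcal X_0$ of $2^{B-1}$ words, and let $\nu$ be its uniform law. Consider the $V=W-6\ge W/2$ levels $\ell=A+1,\dots,B-6$. For each level, split $\mathcal X_0$ into $2^\ell$ equal parts and plant one uniform point in each part. All choices are independent.

Let $\mathcal C_\ell$ be the set of points planted at level $\ell$, and let $\mathcal C=\bigcup_\ell\mathcal C_\ell$. Define
$$
P=\frac12\nu+\sum_\ell\alpha_\ell\sum_{c\in\mathcal C_\ell}\delta_c,\qquad\alpha_\ell=\frac{2^{-\ell}}{2V},\tag{B1}
$$
where $\delta_c$ is a point mass. Every nonzero mass lies between $2^{-B}$ and $2^{-B}+2^{-A-1}\le2^{-A}$, so $P\in\mathcal P(A,B)$. Moreover,
$$
\mathbb EP=\nu,\qquad P(\mathcal C)\ge\tfrac12,\qquad\Pr(x\in\mathcal C)\le\tfrac1{16}\quad\text{for every fixed }x.\tag{B2}
$$
For any function $\phi$, the sum $\sum_{c\in\mathcal C_\ell}\phi(c)$ has mean $2^\ell\nu(\phi)$ and variance at most $2^\ell\nu(\phi^2)$.

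Now fix a forward process, and let $\lambda$ be the law of $Y$ when $x\sim\nu$. For $x\in\mathcal X_0$, the law of $Y$ given $x$ has a density $w_y(x)$ with respect to $\lambda$. We have $\nu(w_y)=1$ outside a $\lambda$-null set. On that null set, all predictors below return a fixed default, which incurs no loss and reveals nothing.

For a fixed $y$, write $w=w_y$ and $f_j(x)=\Pr(U_j=1\mid x,y)$. Under $P$, the observation has density $Z=P(w)$, and the ideal prediction is $\pi_j=P(wf_j)/Z$.

Give a point $c$ planted at level $\ell$ the weight $g_c=\alpha_\ell w(c)$. Points planted at different levels are counted separately. Call $y$ **$\theta$-quiet** if all weights are at most $\theta$.

**Lemma B.1 (quiet observations).** For each $y$ and $\theta>0$,
$$
\mathbb E\,\#\{c:g_c>\theta\}\le\frac1{V\theta}.\tag{B3}
$$
There are numbers $q_j(y)$, depending on $\theta$ but not on the planted points, such that
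$$
\mathbb E\big[Z\,\mathrm{KL}(\pi_j\|q_j);\ y\text{ is }\theta\text{-quiet}\big]\le\frac{4\theta}V.\tag{B4}
$$

*Proof.* Distinct powers of two below $a$ sum to at most $2a$. The expectation in (B3) is therefore
$$
\nu\Big(\sum_\ell2^\ell\,\mathbf 1\Big\{2^\ell<\frac w{2V\theta}\Big\}\Big)\le\frac{\nu(w)}{V\theta}=\frac1{V\theta}.
$$

Define a truncated measure, its mean, and the reference prediction by
$$
\widetilde P=\tfrac12w\nu+\sum_cg_c\mathbf 1\{g_c\le\theta\}\,\delta_c,\qquad\overline P=\mathbb E\widetilde P,\qquad q_j=\frac{\overline P(f_j)}{\overline P(1)}.
$$
Then $\frac12w\nu\le\overline P\le w\nu$. The variable $\widetilde P(f_j-q_j)$ has mean zero. Another geometric sum gives
$$
\begin{aligned}
\mathbb E\big[\widetilde P(f_j-q_j)^2\big]
&\le\frac1{2V}\,\nu\Big(w\,(f_j-q_j)^2\sum_\ell\alpha_\ell w\,\mathbf 1\{\alpha_\ell w\le\theta\}\Big)\\
&\le\frac\theta V\,\nu\big(w\,(f_j-q_j)^2\big)
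\le\frac{2\theta}V\,\overline P\big((f_j-q_j)^2\big)
\le\frac{2\theta}V\,q_j(1-q_j).
\end{aligned}
$$
The last step uses $0\le f_j\le1$ and $\overline P(1)\le1$.

If $y$ is quiet, then $\widetilde P=wP$. Bounding KL by the $\chi^2$ divergence and using $Z\ge1/2$, we obtain
$$
Z\,\mathrm{KL}(\pi_j\|q_j)\le\frac{Z(\pi_j-q_j)^2}{q_j(1-q_j)}\le\frac{2\,\widetilde P(f_j-q_j)^2}{q_j(1-q_j)}.
$$
Taking expectations proves (B4). If $q_j\in\{0,1\}$, then $f_j=q_j$ wherever $w>0$, and the divergence is zero. $\square$

### B.2 Number of evaluations

*Proof of Theorem 3(a).* Set $\theta=V\mathcal E/64$. Let $\widehat\pi(y)=q(y)$ when $y$ is $\theta$-quiet, and let $\widehat\pi(y)=\pi(y)$ otherwise.

Integrating (B4) against $\lambda$ gives $\mathbb E\,\mathcal E_P(\widehat\pi)\le\mathcal E/16$. Thus $\mathcal E_P(\widehat\pi)\le\mathcal E$ with probability at least $15/16$.

Run the sampler with predictor $q$ and with predictor $\widehat\pi$, using the same random coins. The queries and output of the first run are independent of the planted points. If all its queries are quiet, the two runs coincide. By (B3), this fails with probability at most
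$$
\frac N{V\theta}\le\frac{256N}{W^2\mathcal E}\le\frac1{16}.
$$
By (B2), the first run returns a point of $\mathcal C$ with probability at most $1/16$. Hence $\mathbb E\,\widehat P(\mathcal C)\le1/8$.

Some choice of planted points therefore has both $\mathcal E_P(\widehat\pi)\le\mathcal E$ and $\widehat P(\mathcal C)\le2/15$. For this choice,
$$
\mathrm{TV}(P,\widehat P)\ge\tfrac12-\tfrac2{15}>\tfrac13.\qquad\square
$$

### B.3 The loss threshold

*Proof of Theorem 3(b).* Draw $P$ and $P'$ independently from (B1). Let $\widehat\pi$ be the ideal predictor for $(P+P')/2$. We show that it has small loss for both targets.

Fix $y$ and $j$, and put
$$
\Gamma=Z\,\mathrm{KL}(\pi_j\|\widehat\pi_j)+Z'\,\mathrm{KL}(\pi_j'\|\widehat\pi_j).
$$
The weighted mean $\widehat\pi_j=(Z\pi_j+Z'\pi_j')/(Z+Z')$ minimizes this expression over all predictions. Replacing it by $q_j$ and applying (B4) with $\theta=1$ gives
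$$
\mathbb E[\Gamma;\ y\text{ is 1-quiet for both targets}]\le8/V.
$$

The ratio $\Gamma/(Z+Z')$ is the mutual information between $U_j$ and a binary label with probabilities proportional to $Z$ and $Z'$. It is at most the entropy of that label. The binary entropy at $u$ is at most $2\sqrt{u(1-u)}$, so $\Gamma\le2\sqrt{ZZ'}$.

Given one planted point, the rest of $Z$ has mean at most one. A union bound, Jensen's inequality and (B3) yield
$$
\mathbb E\big[\sqrt Z;\ y\text{ is not 1-quiet for }P\big]
\le\mathbb E\sum_{c:\,g_c>1}\sqrt{2g_c}
\le\frac{\sqrt2}V\Big(1+\int_1^\infty\frac{du}{2u^{3/2}}\Big)=\frac{2\sqrt2}V.
$$
The variable $Z'$ is independent of $P$ and satisfies $\mathbb E\sqrt{Z'}\le1$. The same bounds hold with the targets exchanged. Hence $\mathbb E\Gamma\le(8+8\sqrt2)/V\le20/V$.

Integrating over $y$ and averaging over $j$ gives
$$
\mathbb E\big[\mathcal E_P(\widehat\pi)+\mathcal E_{P'}(\widehat\pi)\big]\le40/W.
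$$
The sum of the two losses thus exceeds $160/W$ with probability at most $1/4$.

Let $\mathcal C$ be the planted set of $P$. By (B2), $\mathbb EP'(\mathcal C)\le1/16$, so $P'(\mathcal C)\ge1/10$ with probability at most $5/8$.

Since $1/4+5/8<1$, some pair has both losses at most $160/W$ and $\mathrm{TV}(P,P')>2/5$. The sampler receives the same predictor for the two targets. Its output law is therefore more than $1/5$ away from one of them. $\square$

*Proof of Corollary 3.1.* The lower bounds follow from Theorem 3. For unrestricted targets, apply it with $A=0$ and $B=n$.

For the upper bounds, apply Theorem 1 with accuracy $\varepsilon/3$, $k=\infty$ and $N=\max\{1,\lceil C_\varepsilon W^2\mathcal E\rceil\}$, where $C_\varepsilon$ is sufficiently large. For unrestricted targets, use $A=0$ and $B=n+\lceil\log_2(3/\varepsilon)\rceil=O_\varepsilon(n)$. With $c_\varepsilon=1/C_\varepsilon$, we have $N=1$ in the first regime and $N\le W$ in the second. $\square$

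*Proof of Corollary 3.2.* Take the $n$ clean bits as targets, so that $\pi(Y)=\mathbb E[X\mid Y]$. By Pinsker's inequality, excess loss $\mathcal E$ implies total squared error at most $n\mathcal E/2$. Apply Theorem 3(a) with $W=n$ and $\mathcal E=2\rho/n$. $\square$

## C Lower bound for partitions

*Proof of Theorem 4.* Keep the notation of Appendix B. Choose one of the $V$ levels $\ell$ uniformly, and let $P$ be the equal mixture of $\nu$ and the uniform law on $\mathcal C_\ell$. Again $P\in\mathcal P(A,B)$.

For an observation whose cell $S$ has $\nu(S)>0$, put $q_j=\nu(f_j\mid S)$. This prediction depends on neither $\ell$ nor the planted points. Let $\widehat\pi=q$ when $\frac1M\sum_j\mathrm{KL}(\pi_j\|q_j)\le\mathcal E$, and let $\widehat\pi=\pi$ otherwise. Then $\mathcal E_P(\widehat\pi)\le\mathcal E$ always.

Fix $\ell$, and let $a=2^\ell\nu(S)$ be the expected number of planted points in $S$. If $S$ contains none, then $\pi=q$. In all cases, $P(S)\ge\nu(S)/2$ gives
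$$
|\pi_j-q_j|\le\frac1a\,\Big|\sum_{c\in\mathcal C_\ell\cap S}\big(f_j(c)-q_j\big)\Big|.
$$
The sum has mean zero and variance at most $a\,q_j(1-q_j)$. The $\chi^2$ bound then gives $\mathbb E\,\mathrm{KL}(\pi_j\|q_j)\le1/a$. By Markov's inequality,
$$
\Pr(\widehat\pi\ne q\mid\ell)\le\min\{a,\ 1,\ 1/(a\mathcal E)\}.
$$

The number $a$ doubles from one level to the next. The levels with $a\le1$ contribute at most $2$ to the sum of these bounds, and so do the levels with $a\ge1/\mathcal E$. At most $1+\log_2(1/\mathcal E)$ levels remain. Hence, for each fixed observation,
$$
\Pr(\widehat\pi\ne q)\le\frac{5+\log_2(1/\mathcal E)}V.
$$

Couple the runs with predictors $q$ and $\widehat\pi$ as in Appendix B.2. Under (8), they differ with probability at most $1/16$. Thus $\mathbb E\,\widehat P(\mathcal C_\ell)\le1/8$, while $P(\mathcal C_\ell)\ge1/2$. Some target therefore has error at least $3/8$.

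For the second statement, represent a categorical token by the indicators of its symbols. Both $q$ and $\pi$ assign valid distributions to such a token. At every input, each output of $\widehat\pi$ is within $\sqrt{M\mathcal E}$ of the exact one. Replacing $\widehat\pi$ by $\pi$ thus changes the joint law of $J$ draws by at most $JM\sqrt{M\mathcal E}$ in total variation.

Take $\mathcal E=1/(576J^2M^3)$. Under (8), the exact sampler then has error at least $3/8-1/24=1/3$. Since $\log(1/\mathcal E)=O(\log(2MJ))$, the claim follows. $\square$

## D Limitations and future work

Our bounds count evaluations of a predictor with a given population loss. They do not show that a small network can reach that loss. Outside the class of Proposition 2, the ideal predictor may be hard to compute. For independent biased digits, it must in effect find a typical word with a prescribed random syndrome. The main open question is which broader classes admit a one-evaluation scheme with an efficient predictor. We report no experiments.

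The lower bounds are worst-case statements about forward processes chosen without access to the target, so they do not cover tokenizers learned from the same data. The powers of $1/\varepsilon$ in Theorem 1 are large and have not been optimized. We also leave open the exact loss threshold between $c_\varepsilon/W$ and $160/W$.
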